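# Robust Interaction under Persistent Errors: Tight Bounds at High Confidence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An interactive query looks for a user's favorite tuple by showing pairs of tuples and asking which one is better. The user's utility is an unknown linear function of $d$ attributes. A random error can be removed by asking again, but a *persistent* error cannot, because the user repeats it. We study persistent errors that occur independently across pairs, with probability at most a constant $\theta\in(0,1/2)$. Only tuples of the database may be shown. The goal is a short list that, with probability at least $1-\delta$, contains a tuple whose utility is within $\varepsilon$ of the best.

Let $L=\ln(1/\varepsilon)$ and $K=\ln(1/\delta)$. Suppose that $d\ge3$, that $\varepsilon$ is small, and that $\ln^6 d\le L\le K\le c_0L^2$ for a small constant $c_0$. We prove that the list must have size $\Omega(K)$. For lists whose size is a large enough constant times $K$, the optimal expected number of questions on worst-case databases is
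$$\Theta\big(d\,L\,K^{3/2}\big),$$
however many tuples there are. With random errors, the optimum in the same range is $dLK$, up to a factor polylogarithmic in $dLK$. Thus, for fixed $d$, persistence raises the exponent of the confidence term from $1$ to $3/2$. We count questions only and do not restrict computation.

## 1 INTRODUCTION

A customer who is choosing a laptop can rarely state how much battery life is worth to him, but he can say which of two laptops he likes more. Interactive queries [12, 13, 14] use such comparisons to locate a favorite tuple without being told the utility function. The paper *Robust Interaction* [1] observed that users answer some comparisons wrongly. Its algorithms first conjecture a top-1 point and then verify the important answers by repeating the questions.

Repetition helps only when errors are drawn afresh. A customer who misjudges two laptops today may misjudge them every time they are shown together. The authors of [1] leave such *persistent errors* as future work. Their multi-dimensional bounds also contain the cost of a conjecture phase, which can be linear in the size of the dataset. This leaves a basic question: how many comparisons of real tuples does a reliable recommendation need, and does persistence make it harder?

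Under persistent errors, a single returned tuple cannot be highly reliable, since one wrong answer may be all that separates the best tuple from the second best. We therefore ask for a list of at most $\ell$ tuples that contains an $\varepsilon$-best tuple with probability at least $1-\delta$. Table 1 gives our answer at high confidence.

| Errors | List size $\ell$ | Optimal expected number of questions |
|---|---|---|
| persistent | $\ell\le cK$ | no algorithm exists |
| persistent | $CK\le\ell\le c\,dL\sqrt K$ | $\Theta(dLK^{3/2})$ |
| persistent | $C\,dL\sqrt K\le\ell\le\varepsilon^{-1/6}$ | $\Omega(dLK)$ and $O(dLK\Lambda^3)$ |
| random | $\ell=1$ | $\Omega(dLK)$ and $O(dLK\Lambda^3)$ |

**Table 1:** Results for worst-case datasets when $d\ge3$, $\varepsilon\le\varepsilon_0$ and $\ln^6d\le L\le K\le c_0L^2$. Here $L=\ln(1/\varepsilon)$, $K=\ln(1/\delta)$ and $\Lambda=\ln(dLK)$. All constants depend only on the error rate $\theta\in(0,1/2)$.

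The exponent $3/2$ has a simple source. A group of about $\sqrt K$ tuples contains only about $K$ pairs. These are too few to notice, with confidence $1-\delta$, that the group has been reshuffled. We build a dataset with about $dL$ such groups, in which any tuple can become the favorite while only about $K$ pairs of other tuples change order. Most of the $dL\sqrt K$ tuples must then be either listed or compared with about $K$ others. Our algorithm shows that no dataset is harder in the range of Table 1.

**Contributions.**

- We prove the lower bounds of Table 1. They already hold in three dimensions, for points on a cubic curve.
- We give an algorithm, *Verify-Block*, that matches the $K^{3/2}$ bound. Its key step reduces any dataset to $O(dL(\sqrt K+\Lambda))$ finalists and verifies their order block by block.
- We deduce that expected regret $\varepsilon$ costs $\Theta(d\log^{5/2}(1/\varepsilon))$ questions under persistent errors, for small $\varepsilon$ with $L\ge\ln^6d$ and lists of size a large constant times $L$. Under random errors the exponent is $2$, up to a factor $O(\log^3(dL))$.

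**Organization.** Section 2 defines the problem and states the lower bounds. Section 3 reviews related work. Section 4 develops the tools, and Section 5 presents the algorithm. Section 6 concludes. Complete proofs are in Appendix A.

## 2 PROBLEM DEFINITION

### 2.1 Terminologies

The dataset $D\subseteq[0,1]^d$ consists of $n$ points and is known to the algorithm. The user has an unknown vector $u$ in the *utility space* $U=\{u\in\mathbb R_{\ge0}^d:\sum_iu[i]=1\}$. The *true order* ranks the points by decreasing utility $u\cdot p$, with ties broken by an arbitrary fixed rule.

A point $p$ is *$\alpha$-best* if $u\cdot p\ge\max_{q\in D}u\cdot q-\alpha$. The *regret* of a list is the least $\alpha$ for which it contains an $\alpha$-best point.

Throughout, $d\ge3$, $0<\varepsilon\le1/d$ and $0<\delta\le1/3$. We write
$$L=\ln(1/\varepsilon),\qquad K=\ln(1/\delta),\qquad \Lambda=\ln(dLK).$$

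### 2.2 Handling Persistent Errors

A *question* shows two points of $D$ and asks which ranks higher. Fix an *error rate* $\theta\in(0,1/2)$, known to the algorithm. Hidden constants depend only on $\theta$.

- Under **random errors**, every answer is wrong independently with probability at most $\theta$, even if the question has been asked before.
- Under **persistent errors**, every pair has one answer, which is given whenever that pair is shown. These answers are wrong independently, each with probability at most $\theta$.

In both cases the error probabilities may differ between pairs and are unknown.

An *$(\varepsilon,\delta,\ell)$-algorithm* asks questions adaptively, possibly using randomness, and returns at most $\ell$ points. For every user, the list must contain an $\varepsilon$-best point with probability at least $1-\delta$. The *cost* is the expected number of questions for the worst user.

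### 2.3 Lower Bound

**Theorem 1.** *There are constants $c,\varepsilon_0,K_0>0$ such that the following hold whenever $\varepsilon\le\varepsilon_0$ and $K_0\le K\le\varepsilon^{-1/4}$.*

*(a) There is a dataset of $O(dL\sqrt K)$ points on which, under persistent errors, every $(\varepsilon,\delta,\ell)$-algorithm with $\ell\le c\,dL\sqrt K$ has cost $\Omega(dLK^{3/2})$. Moreover, every such algorithm has $\ell=\Omega(K)$.*

*(b) There is a dataset on which, under either type of errors, every $(\varepsilon,\delta,\ell)$-algorithm with $\ell\le\varepsilon^{-1/6}$ has cost $\Omega(dLK)$.*

*In both datasets, all coordinates are multiples of $2^{-\lfloor\log_2(1/\varepsilon)\rfloor}$.*

*Proof sketch.* Place $s$ points in each of $\Theta(L)$ dyadic ranges of a cubic curve, and combine $\lfloor d/3\rfloor$ copies of the curve. Each point $p$ is the only $\varepsilon$-best point of some user. That user differs from a base user only on pairs containing $p$ and on $O(s^2)$ other pairs. If $s^2$ is a small multiple of $K$, the other pairs cannot rule that user out. So $p$ must be listed or be shown $\Omega(K)$ times. □

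## 3 RELATED WORK

**Error-free interaction.** Nanongkai et al. [12] find a near-best tuple with $O(d\log(d/\varepsilon))$ comparisons by showing artificial tuples. Xie et al. [13] require that only real tuples be shown. Under this requirement, Zhang et al. [14] use $O(d\log^2(d/\varepsilon)\log n)$ comparisons. They build on the inference method of Kane et al. [10]. Our Lemma 1 is a version of the pigeonhole argument in these two works.

**Random errors.** Feige et al. [6] determined the cost of searching, sorting and selection with random errors. For linear utilities, [1] gives algorithms whose cost is linear in $\log(1/\delta)$. We take from [1] the division into conjecture and verification, but use none of its theorems.

**Persistent errors.** Braverman and Mossel [3] showed that $n$ elements can be sorted with every element within $O(\log n)$ of its rank. Geissmann et al. [7] achieve this in $O(n\log n)$ time for small enough error rates. Our sorting subroutine follows their outline of inserting and then repairing. It is much slower, but covers unequal error probabilities up to any $\theta<1/2$.

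The closest technique is that of Hopkins et al. [9], who combine approximate sorting with inference to learn classifiers under persistent errors. Their query bound is quadratic in the logarithm of the inverse failure probability. Our Search Phase uses their idea together with Clarkson's reweighting [5] and the center-of-gravity method.

Chen and Wong [4] treat persistent and random errors together, and report an algorithm that is asymptotically optimal for their formulation. Our bounds concern worst-case datasets, real tuples and the guarantee of Section 2.2. We make no claim about other formulations.

The new ingredients are the lower-bound construction and the Conjecture and Verification Phases. We know of no earlier result that exhibits the exponent $3/2$.

## 4 BASIC TOOLS

Put $\varepsilon_1=\varepsilon/3$, $\delta_1=\delta/5$ and $\gamma=(1/2-\theta)/5$.

### 4.1 Preliminaries

The first lemma limits how often a new point can still be a possible winner once the earlier points are known to be in order.

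**Lemma 1.** *There is an integer $m_0=O(dL)$ with the following property. There is no sequence $x_1,\dots,x_{m_0}\in[0,1]^d$ in which every $j\ge2$ has a vector $u_j\in U$ with*
$$u_j\cdot x_1\ge\dots\ge u_j\cdot x_{j-1}\quad\text{and}\quad u_j\cdot x_j>u_j\cdot x_1+\varepsilon_1 .$$
*For points whose coordinates are multiples of $\varepsilon$, this remains true with $0$ in place of $\varepsilon_1$.*

A later phase may need a pair that an earlier phase has already seen. The next lemma removes the resulting dependence. An *oracle* is a table holding one answer for each pair.

**Lemma 2.** *A user with persistent errors can be used to simulate three oracles, with at most one question per table entry. Conditioned on the full tables of the earlier oracles, the entries of each oracle are wrong independently, each with probability at most $1/2-\gamma$.*

We say that $u'\in U$ *agrees with a sequence at distance $g$* if $u'\cdot y\ge u'\cdot z$ whenever $y$ precedes $z$ by more than $g$ positions. A sequence $X$ *covers $x$ at distance $g$* if every such $u'$ satisfies
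$$u'\cdot x\le\max_{y\in X}u'\cdot y+\varepsilon_1 .$$

### 4.2 Sorting Subroutine

The *dislocation* of an ordering is the largest difference between the position of a point and its true rank within the set being ordered.

**Lemma 3.** *Let $m\ge2$ and $0<\beta\le1/2$. There is a procedure* Sort$(m,\beta)$ *and an integer $R=R(m,\beta)=O(\log(m/\beta))$ with the following property. The input is a set of at most $m$ points whose mutual answers are wrong independently, each with probability at most $1/2-\gamma$. The procedure asks $O(mR\log m)$ questions and never repeats one. With probability at least $1-\beta$, it returns an ordering of dislocation at most $R$.*

When Sort succeeds, two points more than $2R$ apart in its output are in the true order. Also, two points more than $4R$ apart in the true order are more than $2R$ apart in the output.

## 5 MULTI-DIMENSIONAL ALGORITHM

*Verify-Block* has three phases, and the $i$-th phase uses the $i$-th oracle of Lemma 2. The Search Phase collects a pool that contains a good point. The Conjecture Phase compresses the pool into a sequence of finalists. The Verification Phase checks that sequence and selects the list.

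### 5.1 Search Phase

The *pool* $P$ is initially empty, and points outside it are *fresh*. In this phase, Sort is applied only to fresh points, which then move to $P$. Hence every call uses answers that have not been seen before.

**Step 1 (Cutting).** This step removes the dependence on $n$. Let
$$\rho=\frac{\varepsilon_1}{8d^2},\qquad J=\Big\lceil 2e\,d\ln\frac{3d}{2\rho}\Big\rceil,\qquad \beta=\frac1{2J+2}.$$
Choose $m_1=O(\Lambda)$ with $m_1\ge4R(m_1,\beta)+2$. Perform $\lceil\log_2(1/\delta_1)\rceil$ *runs*. Each run starts with $V=[-1,2]^d$ and repeats the following.

1. Let $\bar u$ be the centroid of $V$, and let $\omega(v)=\max_{u'\in V}|(u'-\bar u)\cdot v|$. Put the fresh points $p$ into buckets according to $\lfloor\bar u\cdot p/\rho\rfloor$. Choose a *leader* $x$ in each nonempty bucket. Its *rivals* are the points $q$ in the bucket with $\omega(x-q)>\varepsilon_1/2$.
2. If every leader has fewer than $m_1-1$ rivals, mark all leaders and rivals as *candidates* and end the run.
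3. Otherwise, apply Sort$(m_1,\beta)$ to a leader $x$ and $m_1-1$ of its rivals. Pick a rival $q$ more than $2R(m_1,\beta)$ positions from $x$ in the output. Let $v$ be the earlier of $x,q$ minus the later. *Cut* $V$ down to $\{u'\in V:u'\cdot v\ge-\rho\}$. Abandon the run after $J+1$ cuts.

**Step 2 (Reweighting).** Give weight $1$ to each of the $n_1$ candidates that are still fresh. Choose $m_2=O(dL\Lambda)$ with $m_2\ge2(4R_2+1)m_0$, where $R_2=R(m_2,1/16)$. Perform the following $\lceil8\ln(n_1/\delta_1)\rceil$ times, stopping if no fresh candidate is left.

1. Draw $m_2$ fresh candidates independently, with probability proportional to weight. Apply Sort$(m_2,1/16)$ to the distinct points drawn.
2. Halve the weight of every fresh candidate that the output covers at distance $2R_2$.

**Lemma 4.** *The Search Phase asks $O(dL(L+K)\Lambda^3)$ questions, and $|P|\le N$ for a fixed bound $N=O(dL(L+K)\Lambda)$. With probability at least $1-2\delta_1$, the pool contains a $2\varepsilon_1$-best point.*

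### 5.2 Conjecture Phase

For a sufficiently large constant $C_1$, set
$$s=\lceil C_1(\sqrt K+\Lambda)\rceil,\qquad a=\lfloor\gamma s/2\rfloor,\qquad k=\lceil C_1(K+\Lambda)\rceil .$$

Split any sequence $F$ into *blocks* $B_1,B_2,\dots$ of $s$ consecutive points. The last block may be shorter, and a block of size $s$ is called *full*. A vector $u'\in U$ *respects* $F$ if there is a set $E$ of at most $s/2$ exceptional points such that
$$u'\cdot y\ge u'\cdot z\qquad\text{whenever } y\in B_i\setminus E,\ \ z\in B_j\setminus E,\ \ j\ge i+3 .$$
The bound on $|E|$ applies to the whole sequence, not to each block.

Apply Sort$(N,N^{-2})$ to $P$ and scan its output. The first point starts the sequence $F$ of *finalists*. A later point $x$ is appended exactly when some $u'\in U$ respects the current $F$ and satisfies
$$u'\cdot x>\max_{y\in F}u'\cdot y+\varepsilon_1 .$$

**Lemma 5.** *We always have $|F|<6m_0s$. If the true vector $u$ respects the final sequence $F$, then the best utility in $F$ is within $\varepsilon_1$ of the best utility in $P$.*

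*Proof sketch.* Choose one random point from every third block. Each chosen point has its own exceptional set, and the earlier choices avoid that set with probability at least $1/2$. A long sequence $F$ would therefore contradict Lemma 1. □

### 5.3 Verification Phase

Compare all pairs of finalists in adjacent blocks. Also compare every finalist after position $2k$ with the first $k$ finalists. An answer is an *upset* if it prefers the point that comes later in $F$. There are three tests.

- **T1.** For all adjacent full blocks $B_i,B_{i+1}$ and all $A\subseteq B_i$, $A'\subseteq B_{i+1}$ of size $a$, fewer than half of the answers between $A$ and $A'$ are upsets.
- **T2.** For every finalist $x$ and every full block adjacent to the block of $x$, fewer than half of the answers between $x$ and that block are upsets.
- **T3.** For every finalist after position $2k$, fewer than half of its answers against the first $k$ finalists are upsets.

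If all tests pass, return the first $2k$ finalists, or all of them if there are fewer. Otherwise *fall back*: apply Sort$(N,\delta_1)$ to $P$ with the second oracle, and return its first $R(N,\delta_1)+1$ points.

**Lemma 6.** *Condition on the first two phases.*

*(a) If the call to* Sort *in the Conjecture Phase succeeded, then all tests pass with probability at least $1-N^{-2}$.*

*(b) If $u$ does not respect $F$, then T1 and T2 both pass with probability at most $\delta_1$.*

*Proof sketch.* If $u$ does not respect $F$, then either two large subsets of adjacent blocks are reversed, or many individual points are misplaced. In both cases, $\Omega(s^2)$ independent answers speak against $F$. This is why blocks of size about $\sqrt K$ suffice. □

We can now state the upper bounds.

**Theorem 2.** *Under persistent errors,* Verify-Block *is an $(\varepsilon,\delta,\ell)$-algorithm on every dataset, with $\ell=O(K+\Lambda)$ and cost*
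$$O\big(dLK^{3/2}+dL(L+K)\Lambda^3\big).$$
*If all coordinates are multiples of $\varepsilon$, a variant returns a list of the same size that contains a point of maximum utility with probability at least $1-\delta$. Its cost has $\ln n+K$ in place of $L+K$.*

**Theorem 3.** *On every dataset, there is an $(\varepsilon,\delta,\ell)$-algorithm of cost $O(dL(L+K)\Lambda^3)$*

*(a) under persistent errors, with $\ell=O(dL(\sqrt K+\Lambda)+K)$, and*

*(b) under random errors, with $\ell=1$.*

**Corollary 1.** *There are constants $c,c_0,C,\varepsilon_0>0$ such that Table 1 holds whenever $\varepsilon\le\varepsilon_0$ and $\ln^6d\le L\le K\le c_0L^2$. If $1/\varepsilon$ is a power of two, its second row also holds for listing a point of maximum utility, over datasets of at most $1/\delta$ points whose coordinates are multiples of $\varepsilon$.*

*Proof.* In this range, $\Lambda^3=O(\sqrt K)$ and $K_0\le K\le\varepsilon^{-1/4}$. The dataset of Theorem 1(a) has at most $e^K$ points. Now combine Theorems 1, 2 and 3. □

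**Corollary 2.** *Let $\varepsilon$ be small enough, let $L\ge\ln^6d$, and let $C$ be a large enough constant. Suppose that the expected regret must be at most $\varepsilon$ for every user. Under persistent errors with lists of size $\lceil CL\rceil$, the optimal cost on worst-case datasets is $\Theta(dL^{5/2})$. Under random errors with one returned point, it is $\Omega(dL^2)$ and $O(dL^2\log^3(dL))$.*

*Proof.* Regret is at most $1$, so an $(\varepsilon/2,\varepsilon/2,\ell)$-algorithm has expected regret at most $\varepsilon$. Conversely, by Markov's inequality, an algorithm with expected regret at most $\varepsilon$ is a $(\sqrt\varepsilon,\sqrt\varepsilon,\ell)$-algorithm. Apply Theorems 2 and 3 in the first direction and Theorem 1 in the second. □

## 6 CONCLUSION

In the high-confidence range of Table 1, we determined up to a constant factor how many comparisons of real tuples are needed to produce a short list under persistent errors. For fixed dimension, persistence costs about $\sqrt{\log(1/\delta)}$ times as many questions as random errors. This extra factor disappears, up to logarithmic terms, once the list size reaches order $dL\sqrt K$.

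Our bounds do not match for constant $\delta$, where they leave a gap between $dL$ and $dL^2\Lambda^3$. We have not optimized the dependence on $\theta$. The algorithm uses exhaustive search and exact centroids, and a polynomial-time version remains to be found.

## A RELATED PROOFS

We use Hoeffding's inequality throughout. A sum of $j$ independent indicators exceeds its mean by at least $tj$ with probability at most $e^{-2t^2j}$, and the same bound holds below the mean.

### A.1 Proof of Theorem 1

**The dataset.** In this proof, $s\le\varepsilon^{-1/6}$ is a power of two to be chosen later. Let $h=\lfloor d/3\rfloor$, $b=\lfloor\frac18\log_2(1/\varepsilon)\rfloor-1$, and
$$W=\{2^{-i}(1+r/s):\ 2\le i\le b+1,\ 0\le r<s\}\subset(0,1/2),$$
where $i$ and $r$ are integers. The set $W$ has two properties.

- **(W1)** Every interval $[x,2x)$ contains at most $s$ elements of $W$.
- **(W2)** Consecutive elements $w<w'$ satisfy $w'-w\ge w'/(2s)$.

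Let $\varphi(w)=(1-w,\ w^2,\ 1-w^3)$. For $1\le t\le h$ and $w\in W$, define a point made of $h$ triples,
$$p_{t,w}=\big(\varphi(1),\dots,\varphi(1),\ \varphi(w),\ \varphi(0),\dots,\varphi(0)\big),$$
with $\varphi(w)$ in the $t$-th triple. Any remaining coordinates are $1$.

There are $n=hbs=\Theta(dLs)$ points. Their coordinates are multiples of $2^{-3(b+1)}s^{-3}$, which is a power of two and is at least $\varepsilon^{7/8}$. For small $\varepsilon$, this proves the last sentence of the theorem.

**The users.** The base user $u_0$ puts weight $1/h$ on the first coordinate of each triple. Then $u_0\cdot p_{t,w}=(h-t+1-w)/h$, so the *base order* is the increasing lexicographic order of $(t,w)$.

Let $\eta=1/(8s^2)$ and $g(y)=y\big((y-1)^2-\eta\big)$. For $p=p_{t,z}$, put the weights $((1-\eta)z^2,\ 2z,\ 1)$ on the $t$-th triple and zero elsewhere. These weights are nonnegative and sum to less than $3$. Up to an additive constant, they give a point with $t$-th triple $\varphi(w)$ the utility $-z^3g(w/z)$.

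Normalize the weights and mix in a very small positive multiple of $u_0$. This preserves all strict inequalities and breaks ties by the base order. Call the resulting user $u_p$.

If $w\in W\setminus\{z\}$ and $y=w/z$, then (W2) gives $(y-1)^2\ge2\eta$. Hence
$$g(y)\ge y(y-1)^2/2>0. \tag{1}$$
Since $g'(y)=3y^2-4y+1-\eta$, the function $g$ increases on $[0,1/4]$ and on $[1+\sqrt{2\eta},\infty)$. Also $g(y)\le y$ on $[0,2]$, and $g(2)>1$. It follows that
$$g(y')>g(w/z)\quad\text{whenever } y'\ge2,\ w\in W,\ w/z<y'. \tag{2}$$

We have $g(1)=-\eta$, $g(0)=0$ and $1/z>2$. By (1) and (2), the user $u_p$ ranks the points as follows:

1. the point $p$;
2. the points with first index below $t$, in the base order;
3. the other points with first index $t$;
4. the points with first index above $t$, in the base order.

Before the mixing, $p$ leads every other point by at least $\eta z^3/3\ge\varepsilon^{17/24}/24>\varepsilon$. Thus $p$ is the only $\varepsilon$-best point for $u_p$.

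**Reversed pairs.** Call a pair *reversed by $p$* if $u_p$ and $u_0$ order it differently. A reversed pair that does not contain $p$ has the form $\{p_{t,w},p_{t,w'}\}$ with $w<w'$ and $g(y)>g(y')$, where $y=w/z$ and $y'=w'/z$. By monotonicity on $[0,1/4]$ and by (2), we have $1/4<y'<2$.

So $w'$ is the $i$-th element of $W$ to the left or right of $z$, for some $i\le2s$ by (W1). By (W2), $|y'-1|\ge i/(8s)$. By (1),
$$2>y\ge g(y)>g(y')\ge\frac{i^2}{512s^2}.$$
By (W1), this leaves at most $s\,(9+2\log_2(2s/i))$ choices for $w$. Since $\sum_{i\le2s}\ln(2s/i)\le2s$, summing over $i$ and over both sides of $z$ gives the following.

- **(R1)** At most $48s^2$ pairs that do not contain $p$ are reversed by $p$.

In every pair reversed by $p_{t,z}$, the later point in the base order is some $p_{t,w'}$ with $w'/2<z<4w'$. This includes the pairs containing $p_{t,z}$, for which $w'=z$. By (W1), we obtain a second fact.

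- **(R2)** Every pair is reversed by at most $3s$ points.

**Change of measure.** Let every error probability equal $\theta$, and put $\kappa=(1-2\theta)\ln\frac{1-\theta}{\theta}$. Under persistent errors, we may assume that no question is repeated. Let $T$ be the expected number of questions under $u_0$, which we may assume finite. Let $M_p$ be the expected number of questions under $u_0$ on pairs reversed by $p$.

By the chain rule, the Kullback–Leibler divergence from the transcript law under $u_0$ to that under $u_p$ is $\kappa M_p$ (see [11, Lemma 1]). By data processing, this is at least the divergence between the laws of any event under the two users.

Call $p$ *omitted* if, under $u_0$, it is missing from the list with probability at least $1/2$. Fewer than $2\ell$ points are not omitted. Under $u_p$, the point $p$ is missing with probability at most $\delta$. So for $K\ge8\ln2$, every omitted $p$ satisfies
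$$\kappa M_p\ge K/2-\ln2\ge3K/8. \tag{3}$$
If $\ell\le n/4$, at least $n/2$ points are omitted.

**Part (a).** Let $s$ be the largest power of two with $48\kappa s^2\le K/8$. The hypotheses ensure that $1\le s\le\varepsilon^{-1/6}$ and $s=\Theta(\sqrt K)$. For small $c$ they also give $\ell\le n/4$.

By (R1) and (3), each omitted point appears in at least $K/(4\kappa)$ questions in expectation. A question contains two points, so
$$T\ge\frac{nK}{16\kappa}=\Omega(dLK^{3/2}).$$

One of the first $2\ell$ points in the base order is omitted. For this point, $M_p\le2\ell+48s^2$. Now (3) gives $\ell\ge K/(8\kappa)$.

**Part (b).** Let $s$ be the largest power of two not exceeding $\varepsilon^{-1/6}$. Then $\ell\le n/4$ for small $\varepsilon$. By (R2) and (3),
$$3sT\ge\sum_pM_p\ge\frac{3nK}{16\kappa}.$$
Hence $T\ge hbK/(16\kappa)=\Omega(dLK)$. □

### A.2 Proof of Lemma 1

Choose $t=O(d\ln(d/\varepsilon))=O(dL)$ with $2^t>(2t/\varepsilon_1+1)^d$, and let $m_0=2t$. Suppose that the sequence exists, and put $v_i=x_{2i-1}-x_{2i}$.

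All $2^t$ subset sums of $v_1,\dots,v_t$ lie in $[-t,t]^d$. Two of them therefore lie in the same cell of a grid of side $\varepsilon_1$. Subtracting them, and changing sign if necessary, gives an index $j$ with
$$v_j+\sum_{i<j}\sigma_iv_i=\xi,\qquad\sigma_i\in\{-1,0,1\},\qquad\|\xi\|_\infty\le\varepsilon_1 .$$

Let $u'=u_{2j}$. It puts $x_1,\dots,x_{2j-1}$ in nonincreasing order of utility, so
$$u'\cdot(x_{2j}-x_{2j-1})\le\sum_{i<j}u'\cdot v_i+\varepsilon_1\le u'\cdot(x_1-x_{2j-1})+\varepsilon_1 .$$
Thus $u'\cdot x_{2j}\le u'\cdot x_1+\varepsilon_1$, a contradiction.

If all coordinates are multiples of $\varepsilon$, then $\xi=0$, and the term $\varepsilon_1$ disappears. □

### A.3 Proof of Lemma 2

Give each pair an independent uniform label in $\{1,2,3\}$. On that pair, oracle $i$ returns the user's answer if the label is $i$, and an independent fair coin otherwise. Different pairs are independent, and they remain so after conditioning on the tables of the earlier oracles.

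Fix a pair and any values of its first $i-1$ entries. These values have likelihood $2^{-(i-1)}$ under each label that is at least $i$. They have at most twice that likelihood under each smaller label. So the label is $i$ with conditional probability at least $1/5$.

Given that label, the user's answer is independent of the earlier entries. Given any other label, entry $i$ is a new fair coin. The conditional error probability is therefore at most $1/2-(1/2-\theta)/5=1/2-\gamma$. □

### A.4 Proof of Lemma 3

Number the points $x_1,x_2,\dots$ independently of the answers, and let $S_t=\{x_1,\dots,x_t\}$. For a large constant $C_2$, set
$$r=\lceil C_2\ln(m/\beta)\rceil,\qquad R=\lceil2r/\gamma\rceil,\qquad\Delta=\lceil5R/\gamma\rceil .$$

Call an ordering of $S_t$ *plausible* if it satisfies two conditions with respect to the pairs asked so far.

- **(P1)** For all disjoint $r$-subsets $A,A'$ such that all pairs between them have been asked, it contradicts fewer than half of those answers.
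- **(P2)** For every $x$ and every $j\ge R$, it contradicts at most $(1-\gamma)j/2$ of the answers between $x$ and the $j$ points immediately after $x$. The same holds for the $j$ points immediately before $x$.

Let $\mathcal G$ be the event that the following hold for every $t$.

- The true order of $S_t$ would be plausible even if all pairs were asked.
- For every $\Delta$ consecutive points in that order, at most $(1-\gamma)\Delta/2$ of their answers against $x_{t+1}$ are wrong.

By Hoeffding's inequality and a union bound,
$$\Pr[\text{not }\mathcal G]\le m^{2r}e^{-2\gamma^2r^2}+3m^3e^{-\gamma^2R/2}\le\beta .$$
Assume $\mathcal G$. We maintain an ordering of $S_t$ with dislocation at most $R$.

**Insertion.** Split the current ordering into windows of $\Delta$ points, leaving fewer than $\Delta$ points at the end. Say that $x=x_{t+1}$ *wins* a window if it wins a majority of its comparisons with that window.

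A window shares at least $\Delta-2R$ points with the set of points whose true ranks are the positions of the window. If $x$ ranks above that whole set, it wins at least
$$\Delta-2R-(1-\gamma)\Delta/2>\Delta/2$$
comparisons in the window. Symmetrically, if it ranks below that whole set, it does not win the window.

Binary search finds a boundary such that $x$ does not win the window before it and wins the window after it. If one of these windows does not exist, its condition is dropped. Insert $x$ at this boundary. The resulting ordering $\tau$ of $S_{t+1}$ has dislocation at most $\Delta$.

**Repair.** Ask all pairs at distance at most $4\Delta$ in $\tau$ that have not yet been asked. Choose any plausible ordering that keeps every point within $\Delta$ of its position in $\tau$. The true order qualifies. It remains to show that any two such orderings $\sigma,\sigma'$ place every point within $R$ of each other.

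Fix $i$. Let $A$ consist of the points among the first $i$ in $\sigma$ but not in $\sigma'$. Define $A'$ symmetrically, so that $|A|=|A'|$. All these points have $\tau$-position in $(i-\Delta,i+\Delta]$, so all pairs between $A$ and $A'$ have been asked. The two orderings disagree on each such pair. By (P1), $|A|<r$.

Suppose that a point $x$ has position $i$ in $\sigma$ and position $i+j$ in $\sigma'$, where $R<j\le2\Delta$. Apply the previous paragraph at $i$ and at $i+j$. Of the $j$ points after $x$ in $\sigma$, more than $j-2r$ are then among the $j$ points before $x$ in $\sigma'$.

Each of them has been compared with $x$, and the answer contradicts $\sigma$ or $\sigma'$. By (P2), $j-2r<(1-\gamma)j$. This gives $j<2r/\gamma\le R$, a contradiction.

**Cost.** The binary searches use $O(m\Delta\log m)$ questions. A pair asked during a repair is at true distance at most $6\Delta$ in the current set. It was therefore at true distance at most $6\Delta$ when its later point arrived. There are at most $12\Delta m$ such pairs.

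If this budget would be exceeded, or no plausible ordering exists, stop and return an arbitrary ordering. Neither happens under $\mathcal G$. □

### A.5 Proof of Lemma 4

**Step 1.** We use two facts about a convex body $V\subset\mathbb R^d$ with centroid $\bar u$.

- Every closed halfspace containing $\bar u$ contains at least $1/e$ of the volume of $V$ [8].
- We have $-(V-\bar u)\subseteq d\,(V-\bar u)$ [2].

Consider a cut with vector $v$. Its two points share a bucket and one is a rival of the other, so $|\bar u\cdot v|\le\rho$ and $\omega(v)>\varepsilon_1/2$. The cut keeps $\bar u$, so $V$ remains a convex body.

By the second fact, some $u^-\in V$ has $(u^--\bar u)\cdot v\le-\varepsilon_1/(2d)=-4d\rho$. Shrink the set $\{u'\in V:(u'-\bar u)\cdot v\le0\}$ toward $u^-$ by the factor $1-1/(2d)$. The image lies in $V$, and its points satisfy $u'\cdot v\le-\rho$. By the first fact, the cut removes at least a fraction
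$$\frac{(1-1/(2d))^d}{e}\ge\frac1{2e}$$
of the volume.

Whatever happened earlier, all calls to Sort in a run succeed with probability at least $1/2$. In that case every cut has $u\cdot v\ge0$. So $V$ always contains the cube $u+[-\rho/d,\rho/d]^d$. Comparing volumes shows that there are at most $J$ cuts, and the run is not abandoned.

At the end of such a run, every fresh point $q$ is a leader, is a rival, or satisfies $|u\cdot(x-q)|\le\rho+\varepsilon_1/2\le\varepsilon_1$ for its leader $x$. Hence, with probability at least $1-\delta_1$ over all runs, some $\varepsilon_1$-best point is in the pool or is a candidate.

Each run marks at most $(3d/\rho+2)m_1$ candidates. So $\ln n_1=O(L+\ln K)$ whenever $n_1\ge1$. Step 1 adds $O(dLK\Lambda)$ points to the pool and asks $O(dLK\Lambda^3)$ questions.

**Step 2.** Fix an iteration, and let $X^*$ be the drawn set in its true order. Let $f$ be the fraction of the current weight carried by points that are drawn or are covered by $X^*$ at distance $4R_2$. We claim that $\mathbb E f\ge1/2$.

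Make $m_2+1$ independent draws. Call a draw *exposed* if its point differs from all other draws and is not covered at distance $4R_2$ by the true order of the other drawn points. List the exposed points in the true order and keep every $(4R_2+1)$-th one, starting with the first. Call the kept points $x_1,x_2,\dots$.

For $j\ge2$, take a vector $u_j$ showing that $x_j$ is not covered. The points $x_1,\dots,x_{j-1}$ are more than $4R_2$ apart among the other drawn points. So $u_j$ orders them correctly, and $u_j\cdot x_j>u_j\cdot x_1+\varepsilon_1$.

By Lemma 1, fewer than $m_0$ points are kept. Thus at most $(4R_2+1)m_0\le m_2/2$ draws are exposed. By symmetry, the last draw is exposed with probability at most $1/2$. This proves the claim.

Let $x^*$ be the best fresh candidate at the start of Step 2. Call the state *open* if the pool has no point of utility at least $u\cdot x^*-\varepsilon_1$. In an open state $x^*$ is fresh, and we let $Z\ge1$ be the total weight of the fresh candidates divided by the weight of $x^*$. In any other state, let $Z=0$.

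Suppose that Sort succeeds. Then $u$ agrees with its output at distance $2R_2$. So if the state stays open, the weight of $x^*$ is unchanged. Moreover, every vector that agrees with the output at distance $2R_2$ agrees with $X^*$ at distance $4R_2$. The total weight is therefore multiplied by at most $1-f/2$.

If Sort fails, $Z$ at most doubles. Hence each iteration multiplies the expectation of $Z$ by at most $3/4+2/16=7/8$. Initially $Z\le n_1$, so the final state is open with probability at most $\delta_1$.

There are $O(L+K)$ iterations. Each adds $O(dL\Lambda)$ points to the pool and asks $O(dL\Lambda^3)$ questions. Combining the two steps proves the lemma. □

### A.6 Proof of Lemma 5

A vector that respects $F$ also respects every prefix of $F$. So if $u$ respects $F$, each point that was not appended has utility at most $\max_{y\in F}u\cdot y+\varepsilon_1$. This proves the second statement.

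Suppose that $F$ has at least $6m_0$ full blocks. For each finalist $x$ other than the first, fix the vector $u_x$ that caused it to be appended, and an exceptional set $E_x$ for the prefix before $x$.

Choose $x_j\in B_{3j}$ uniformly and independently for $j=1,\dots,2m_0$. Call $j$ *good* if none of $x_1,\dots,x_{j-1}$ lies in $E_{x_j}$. Conditioned on $x_j$, the probability that $j$ is not good is at most
$$\sum_{i<j}\frac{|E_{x_j}\cap B_{3i}|}{s}\le\frac12 .$$
Some choice therefore has at least $m_0$ good indices.

For a good index $j$, the vector $u_{x_j}$ puts $x_1,\dots,x_{j-1}$ in nonincreasing order of utility. It also places $x_j$ more than $\varepsilon_1$ above all of them. The points with good indices contradict Lemma 1. Hence $|F|<6m_0s$. □

### A.7 Proof of Lemma 6

By Lemma 2, the answers in this phase are conditionally independent, and each is wrong with probability at most $1/2-\gamma$.

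**Part (a).** Let $R=R(N,N^{-2})=O(\Lambda)$. Since $F$ is a subsequence of the sorted pool, two points more than $2R$ apart in $F$ are in the true order. For large $C_1$, we have $a\ge4R/\gamma$ and $k\ge2R$.

In an instance of T1, at most $2Ra$ of the $a^2$ pairs are truly reversed. The expected number of upsets is thus at most $(1/2-\gamma/2)a^2$. In an instance of T2, it is at most $(1/2-\gamma/2)s$. In T3, no pair is truly reversed.

The probability that some test fails is therefore at most
$$N^{2a}e^{-\gamma^2a^2/2}+2Ne^{-\gamma^2s/2}+Ne^{-2\gamma^2k}.$$
Since $\ln N=O(\Lambda)$, this is at most $N^{-2}$ for large $C_1$.

**Part (b).** For a full block $B$, let $\mathrm{hi}(B)$ be its $a$-th best point and $\mathrm{lo}(B)$ its $a$-th worst point in the true order. Write $\succ$ for "ranks above". Since $2a\le s$, we have $\mathrm{hi}(B)\succ\mathrm{lo}(B)$.

*Case 1: $\mathrm{hi}(B_{i+1})\succ\mathrm{lo}(B_i)$ for some adjacent full blocks.* The $a$ best points of $B_{i+1}$ all rank above the $a$ worst points of $B_i$. Each of the $a^2$ answers between them is an upset with probability at least $1/2+\gamma$. So T1 passes with probability at most $e^{-2\gamma^2a^2}\le\delta_1$.

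*Case 2: $\mathrm{lo}(B_i)\succ\mathrm{hi}(B_{i+1})$ for all adjacent full blocks.* Call $x\in B_i$ *sunk* if $B_{i+1}$ is full and $\mathrm{lo}(B_{i+1})\succ x$. Call it *risen* if $i>1$ and $x\succ\mathrm{hi}(B_{i-1})$.

Suppose that $y\in B_i$ is not sunk, $z\in B_j$ is not risen, and $j\ge i+3$. All blocks between them are full, so
$$y\succ\mathrm{lo}(B_{i+1})\succ\mathrm{hi}(B_{j-1})\succ z .$$
Since $u$ does not respect $F$, more than $s/2$ points must be sunk or risen. By symmetry, assume that more than $s/4$ are sunk.

A sunk point ranks below at least $s-a$ points of the next block. Its expected number of upsets against that block is at least
$$(1/2+\gamma)(s-a)\ge(1/2+\gamma/2)s .$$
It therefore passes this instance of T2 with probability at most $e^{-\gamma^2s/2}$.

These instances use disjoint sets of pairs for different sunk points, so they are independent. Hence T2 passes with probability at most $e^{-\gamma^2s^2/8}\le\delta_1$. □

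### A.8 Proof of Theorem 2

**Correctness.** Consider five events, each of probability at most $\delta_1$.

1. Step 1 of the Search Phase fails.
2. Step 2 of the Search Phase ends in an open state.
3. The vector $u$ does not respect $F$, but T1 and T2 pass.
4. The best finalist lies after position $2k$, but T3 passes.
5. Sort$(N,\delta_1)$ fails on $P$ with the second oracle, whether or not it is called.

The first two bounds are in the proof of Lemma 4, and the third is Lemma 6(b). The fourth event has probability at most $e^{-2\gamma^2k}\le\delta_1$, since the best finalist ranks above all of the first $k$. The fifth bound follows from Lemmas 2 and 3.

Suppose that none of these events occurs. Then $P$ contains a $2\varepsilon_1$-best point. If all tests pass, the list contains the best finalist, which is $3\varepsilon_1$-best by Lemma 5. If the algorithm falls back, the list contains the best point of $P$. In both cases the list has size $O(K+\Lambda)$ and contains an $\varepsilon$-best point. (If $P$ is empty, the algorithm returns an arbitrary point.)

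**Cost.** The first two phases ask $O(dL(L+K)\Lambda^3)$ questions, by Lemmas 3 and 4. By Lemma 5, the tests ask at most
$$|F|(s+k)=O\big(dL(\sqrt K+\Lambda)(K+\Lambda)\big)=O\big(dLK^{3/2}+dLK\Lambda^2\big)$$
questions. By Lemmas 3 and 6(a), the fallback occurs with probability at most $2N^{-2}$. It asks at most $N^2$ questions, so it adds $O(1)$ to the cost.

**Exact variant.** Skip Step 1 and make every point a candidate. Replace $\varepsilon_1$ by $0$ in all remaining steps, and use the second statement of Lemma 1. Step 2 now has $O(\ln n+K)$ iterations. Since $n\le(1/\varepsilon+1)^d$, we still have $\ln N=O(\Lambda)$. The rest of the proof is unchanged. □

### A.9 Proof of Theorem 3

**Part (a).** Omit T3 and its questions. If T1 and T2 pass, return all of $F$, and otherwise fall back as before. The tests now ask at most $|F|s=O(dL(K+\Lambda^2))$ questions. Correctness and the bound on the list size follow as in Appendix A.8.

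**Part (b).** Run the Search Phase, remembering the first answer to each pair. Sort $P$ by merge sort, deciding each comparison by a majority of $O(\ln N)$ new answers. This uses $O(N\Lambda^2)$ questions and gives the true order with probability at least $1-N^{-2}$.

Scan the result. The first point starts a sequence $F$, and a later point is appended exactly when the current $F$ does not cover it at distance $0$. By Lemma 1, $|F|<m_0$.

Check each consecutive pair of $F$ by a majority of $O(K+\Lambda)$ new answers. Choose the constant so that each majority is wrong with probability at most $\delta_1N^{-3}$. If all checks confirm the order, return the first point of $F$. Otherwise, find the best point of $P$ by a linear scan that uses such majorities.

If $u$ agrees with $F$ at distance $0$, the first point of $F$ is within $\varepsilon_1$ of the best utility in $P$. If it does not, all checks confirm the order with probability at most $\delta_1$. The linear scan errs with probability at most $\delta_1$. Together with Lemma 4, this gives an $\varepsilon$-best point with probability at least $1-\delta$.

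The linear scan is used with probability at most $2N^{-2}$ and asks $O(N(K+\Lambda))$ questions. The total cost is therefore $O(dL(L+K)\Lambda^3)$. □
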